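# Understanding Optimal Robust Classification of Gaussian Mixtures under Arbitrary Threat Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal adversarially robust classifier for two Gaussian classes is known when the perturbation set is convex. For non-convex sets the problem has remained open, and even for sparse attacks the known upper and lower bounds match only for diagonal covariances. We resolve it, up to a polylogarithmic factor in the noise level, for every perturbation set and every common covariance. The optimal risk is described by a concave maximization problem, whose solution is a classifier certified on two convex sets. The perturbation set is never enlarged, and a factor of order $\sqrt{\log d}$ is unavoidable for such classifiers. For sparse attacks, the loss can instead be moved to a polylogarithmic factor in the budget. The main step is a coupling theorem: up to a small total variation error, every subgaussian vector is a difference of two Gaussian vectors of polylogarithmic variance. It also shows that two summands suffice in Talagrand's convexity problem after a polylogarithmic dilation.

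## 1 Introduction

The Gaussian mixture is a basic model in the theory of adversarial examples. When the adversary is confined to a norm ball, its best strategy is to move the two means toward each other, and the best response is a linear classifier (Bhagoji et al., 2019; Dan et al., 2020; Dobriban et al., 2020). However, many threat models are not convex. Examples include changing a few pixels, placing a patch, adding a low-rank matrix, and choosing among several norms. Linear classifiers can fail completely against such attacks.

Delgosha et al. (2021) asked for the optimal robust classifier and its risk under $\ell_0$ attacks, and gave an asymptotic answer for independent features. For correlated features their bounds do not match. To our knowledge, no characterization is available for a general perturbation set. What replaces the linear classifier, and what replaces the attack that shifts the means?

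**Our Contributions.** We answer both questions with no assumption on the perturbation set or on the conditioning of the covariance.

- We introduce the *concave margin* and show that it determines the optimal robust risk up to a polylogarithmic factor in the noise level. Classifiers with convex certified regions attain this bound, and they must lose a factor $\Omega(\sqrt{\log d})$ in some threat models.
- For $\ell_0$ attacks with arbitrary covariance, we determine the optimal risk up to an additive $o(1)$ and a polylogarithmic factor in the budget.
- We write every subgaussian vector as a difference of two nearly Gaussian vectors. This provides the attack, and also a two-summand form of Talagrand's convexity statement.

## 2 Preliminaries

**Problem setup.** The label $y$ is uniform on $\{\pm1\}$, and $x\mid y\sim\mathcal N(y\theta,\sigma^2\Sigma_0)$ in $\mathbb R^d$, where $\Sigma_0\succ0$. The adversary sees $(x,y)$ and adds any vector from a nonempty set $B$. Since $B$ is arbitrary, we apply $\Sigma_0^{-1/2}$ to $x,\theta,B$ and assume $\Sigma_0=I$ unless stated otherwise.

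**Objective functions.** Two sets $C_+,C_-$ are *cores* if $C_++B$ and $C_-+B$ are disjoint. The regions on which a classifier is robustly $+1$ and robustly $-1$ are cores. Conversely, given cores, predicting $+1$ exactly on $C_++B$ is robustly correct whenever $x\in C_y$. The optimal robust risk is therefore
$$\mathcal R_B(\sigma)=\inf_{C_+,C_-}\Pr(x\notin C_y),$$
where the infimum is over measurable cores. We write $\mathcal R_B^{\rm cvx}(\sigma)$ for the infimum over convex cores.

**Concave margin.** Let $\Omega=(B-B)/2$, and define
$$\rho(\sigma)=\sup\big\{\mathbb E\,h(\theta+\sigma G):\ h\text{ concave and 1-Lipschitz},\ h\le0\text{ on }\Omega\big\}.\tag{1}$$
This number is nonnegative, because $h=0$ is feasible.

**Notation.** The letter $G$, with any index, denotes a standard Gaussian vector, and $\Phi$ is the standard normal distribution function. We use $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_q$ for $L^q$ norms. A vector $Z$ is $\tau$-*subgaussian* if $\mathbb Ee^{\langle\xi,Z\rangle}\le e^{\tau^2|\xi|^2/2}$ for all $\xi$; in particular, it is centered. Two laws are $\eta$-*close* if their total variation distance is at most $\eta$. For $0<\eta<1/2$, we set
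$$\kappa=\kappa(d,\eta)=C\log^{37}(d/\eta)\ge1,$$
where $C$ is a sufficiently large absolute constant.

## 3 Arbitrary Threat Models: Convex Cores Are Nearly Optimal

### 3.1 Main Results

We first state the general bound and then specialize it to sparse attacks. The proofs are in Appendix A.

**Theorem 3.1.** *For every $\theta$, $B$, $\sigma>0$ and $0<\tau<\sigma/(2\kappa)$,*
$$\Phi\Big(-\frac{\rho(\tau)}{\sqrt{\sigma^2-4\kappa^2\tau^2}}\Big)-\eta\ \le\ \mathcal R_B(\sigma)\ \le\ \mathcal R_B^{\rm cvx}(\sigma)\ \le\ \Phi\Big(-\frac{\rho(\sigma)}{\sigma}\Big).$$
*In particular,*
$$\mathcal R_B^{\rm cvx}\big(\sigma/(3\kappa)\big)\le\mathcal R_B(\sigma)+\eta.$$

The upper bound uses the cores $C_+=\{h>0\}$ and $C_-=-C_+$, where $h$ nearly maximizes (1). The lower bound holds against all classifiers.

**Remark 3.2.** If $B$ is convex, Jensen's inequality and a separating hyperplane give $\rho(\tau)=\operatorname{dist}(\theta,\Omega)$ for all $\tau$. Letting $\tau\to0$ and then $\eta\to0$ recovers the known exact risk $\Phi(-\operatorname{dist}(\theta,\Omega)/\sigma)$.

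**Sparse attacks.** When perturbations may be scaled down, the noise level can be kept fixed.

**Theorem 3.3.** *Suppose $tB\subseteq B$ for $0\le t\le1$. Let $B_n=B+\dots+B$, with $n\ge4\kappa^2/\eta$ summands. Then the concave margin of $B$ satisfies*
$$\mathcal R_B(\sigma)\le\Phi(-\rho(\sigma)/\sigma)\le\mathcal R_{B_n}(\sigma)+2\eta.$$

**Corollary 3.4.** *Let $\mathcal R(k)$ be the optimal risk for $\mathcal N(\pm\theta,\Sigma_0)$ when $k\le d/2$ coordinates may be changed, and let*
$$\rho_k=\max_{(w_J)}\ \mathbb E_{x\sim\mathcal N(\theta,\Sigma_0)}\min_{|J|=2k}\langle w_J,x\rangle,$$
*where $w_J$ vanishes on the coordinates $J$ and $w_J^\top\Sigma_0w_J\le1$. There is an integer $n=O(\log^{75}d)$ such that, for all $d\ge8$ and all $\theta,\Sigma_0,k$,*
$$\mathcal R(k)\le\Phi(-\rho_k)\le\mathcal R(nk)+2/\log d.$$

### 3.2 An Illustrating Example

A logarithmic loss in Theorem 3.1 cannot be avoided. The example uses the parity obstruction for Gaussian random walks noted by Liu et al. (2022).

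**Proposition 3.5.** *Let $a=\pi\sqrt{2/\log d}$, $\theta=(a/2,\dots,a/2)$ and $B=2a\mathbb Z^d$. Then $\mathcal R_B(1)\le e^{-\sqrt d/2}$, whereas $\mathcal R_B^{\rm cvx}(\sigma)\ge1/4$ for every $\sigma\ge12/\sqrt{\log d}$.*

Here a periodic statistic ignores the attack and retains a small bias in every coordinate. Theorem 3.1 says that no construction can gain more than a polylogarithmic factor over convex cores.

### 3.3 Connection to Talagrand's Convexity Problem

Talagrand (1995) asked whether a bounded number of copies of a set of large Gaussian measure must sum to a set containing a large convex set. Hua et al. (2026) solved this problem using sums of three Gaussian vectors. With two summands, Talagrand showed that no constant dilation works. We obtain the following bound on the dilation.

**Corollary 3.6.** *If $A\subseteq\mathbb R^d$ has standard Gaussian measure at least $2/3$, then for some $\lambda=O(\log^{37}(2d))$, the set $\lambda(A+A)$ contains a convex set of Gaussian measure greater than $1/2$.*

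## 4 Beyond Mean Shifts: Subgaussian Vectors and Two Gaussians

The dual of (1) gives an admissible random perturbation that shifts the mean as desired, but also has a subgaussian fluctuation. A classifier might detect this fluctuation. The adversary has exactly two Gaussian vectors in which to hide it, one for each class. The following theorem shows that they are enough. The proofs for this section are in Appendix B.

**Theorem 4.1.** *For every 1-subgaussian $Z$ in $\mathbb R^d$, there is a random vector $X$, jointly distributed with $Z$, such that both $X$ and $X+Z$ are $\eta$-close to $\mathcal N(0,\kappa^2I)$.*

By appending zero coordinates, it suffices to treat large $d$ and $\eta=1/d$. We set
$$\ell=\log d,\qquad N=\lceil\ell^3\rceil,\qquad\Lambda=N^4,\qquad\varepsilon=d^{-10}.$$

### 4.1 Decomposing into Regular Measures

Let $Z\sim\nu$ have finite support, mean $\mu$ and covariance $\Sigma$. Define symmetric tensors $k_j$ by
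$$K(\xi)=\log\mathbb Ee^{\langle\xi,Z\rangle}=\sum_{j\ge1}\langle k_j,\xi^{\otimes j}\rangle.$$
Let $c_P(\nu)$ be the Poincaré constant of $Y=Z+G/2$, where $G$ is independent of $Z$. Thus $\operatorname{Var}f(Y)\le c_P(\nu)\,\mathbb E|\nabla f(Y)|^2$.

Put $S=\Sigma+\varepsilon^2I$. Let $L$ act on a tensor by applying $S$ to one slot and summing over slots, and write $|x|_S^2=\langle x,Lx\rangle$. For a tensor $T$ of order at least two, let $\|T\|_*$ be the least $c$ such that
$$|\langle T,x\otimes y\rangle|\le c\,|x|_S|y|_S$$
for every partition of its slots into two nonempty groups and all tensors $x,y$ on those groups. We call $\nu$ *regular* if $c_P(\nu)\le1$ and $\|k_j\|_*\le\Lambda^{j-2}$ for $3\le j\le N$. Informally, higher cumulants must be small in directions of small variance.

**Proposition 4.2.** *Let $Z$ have finite support and $|Z|\le d$. There is a finite-valued label $e$ with mutual information $I(Z;e)\le13\,\mathbb E|Z|^2$ such that the law of $Z$ given $e$ is regular with probability at least $1-d^{-3}$.*

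### 4.2 Hiding a Regular Vector

**Proposition 4.3.** *Let $Z$ have a regular law and $|Z|\le d$. There is a jointly distributed $X$ such that $X$ and $X+Z-\mu$ are $2d^{-3}$-close to $\mathcal N(0,s_*I)$, where $s_*\le8N^{24}$ depends only on $d$.*

The two propositions let us hide $Z-\mathbb E[Z\mid e]$. When $Z$ has a small subgaussian constant, the information bound makes the second moment of $\mathbb E[Z\mid e]$ at most half that of $Z$. Theorem 4.1 follows after $O(\log d)$ rounds.

## 5 Related Work

**Optimal robust classification.** Bhagoji et al. (2019) and Pydi and Jog (2020) bound adversarial risk by coupling the two classes, as we do. For convex perturbation sets, a shifted Gaussian coupling suffices.

*Comparison with the closest works.* Delgosha et al. (2021) analyze a filtered and truncated inner product under $\ell_0$ attacks. Beliaev et al. (2022) show that truncated linear classifiers attain the optimal polynomial order of the budget. Both optimality theorems concern diagonal covariances, for which the attack works one coordinate at a time. Corollary 3.4 allows every covariance, and Theorem 3.1 allows every threat model.

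**Sums of Gaussian vectors.** Song (2026) showed that Talagrand's problem is equivalent to writing subgaussian vectors as sums of boundedly many Gaussian vectors. Hua et al. (2026) proved that three suffice under domination in convex order; see also Mazhar (2026) and Ercan (2026). These results are exact and dimension-free, but a sum of three vectors does not give a coupling of two classes. Our proof does not use them.

**Techniques.** The dual of (1) is a form of barycentric transport duality (Gozlan et al., 2017). Decompositions of low information cost appear in Eldan (2020). Lemma B.4 combines the envelope view of data processing (Anantharam et al., 2013) with the variance decomposition used by Chen and Eldan (2022). We also use variance bounds for Appell polynomials (Kothari and Steinhardt, 2017; Liu and Li, 2022), the matrix Poincaré argument of Huang and Tropp (2021), and iterated Stein kernels (Courtade et al., 2019; Fathi, 2021).

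## 6 Conclusion, Limitation and Future Directions

For two Gaussian classes, the concave margin describes the optimal robust risk under every additive threat model, up to a polylogarithmic factor in the noise level.

**Limitation.** This is not an exact formula for the risk. We treat two balanced classes with a common covariance, and we do not claim that (1) can be solved efficiently.

**Future directions.** The best exponent of the logarithm lies between $1/2$ and $37$, and we have not tried to optimize it. Finding it would also be of interest for the two-summand convexity problem.

## References

- Anantharam, Gohari, Kamath, Nair (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover.
- Banaszczyk (1998). Balancing vectors and Gaussian measures of n-dimensional convex bodies. *Random Struct. Algorithms*.
- Beliaev, Delgosha, Hassani, Pedarsani (2022). Efficient and robust classification for sparse attacks. arXiv:2201.09369.
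- Bhagoji, Cullina, Mittal (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
- Chen, Eldan (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*.
- Courtade, Fathi, Pananjady (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Stat.*
- Dan, Wei, Ravikumar (2020). Sharp statistical guarantees for adversarially robust Gaussian classification. arXiv:2006.16384.
- Delgosha, Hassani, Pedarsani (2021). Robust classification under $\ell_0$ attack for the Gaussian mixture model. arXiv:2104.02189.
- Dobriban, Hassani, Hong, Robey (2020). Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.
- Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*.
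- Ercan (2026). Vector balancing in convex order. arXiv:2609.38228.
- Fathi (2021). Higher-order Stein kernels for Gaussian approximation. *Studia Math.*
- Gozlan, Roberto, Samson, Tetali (2017). Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*
- Hua, Song, Tudose (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.
- Huang, Tropp (2021). From Poincaré inequalities to nonlinear matrix concentration. *Bernoulli*.
- Kothari, Steinhardt (2017). Better agnostic clustering via relaxed tensor norms.
- Kwapień (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*.
- Liu, Li (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- Liu, Sah, Sawhney (2022). A Gaussian fixed point random walk. *ITCS*.
- Mazhar (2026). A constructive solution to Talagrand's Gaussian convexification problem. arXiv:2609.14832.
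- Pydi, Jog (2020). Adversarial risk via optimal transport and optimal couplings. *ICML*.
- Song (2026). Sum of Gaussian vectors and large sets. arXiv:2602.22342.
- Talagrand (1995). Are all sets of positive measure essentially convex? *Geometric Aspects of Functional Analysis*.

## A Omitted Proofs from Section 3

This appendix uses Theorem 4.1, which is proved independently in Appendix B.

**Lemma A.1.** *Define $\rho$ by (1), for any nonempty $\Omega$. For every $\zeta>0$ there are random vectors with $\theta+Z=\Delta+r$, where $Z$ is $\tau$-subgaussian, $\Delta\in\Omega$, and $\mathbb E|r|\le\rho(\tau)+\zeta$.*

*Proof.* Let $(o_i)$ be a dense sequence in $\Omega$, let $x=\theta+\tau G$, and put
$$\rho^{(n)}=\max_{|w_i|\le1}\mathbb E\min_{i\le n}\langle w_i,x-o_i\rangle.$$
The maximizing functions $h_n=\min_{i\le n}\langle w_i,\cdot-o_i\rangle$ are concave and 1-Lipschitz. They satisfy $\mathbb Eh_n(x)\ge0$ and $h_n(o_i)\le0$ for $i\le n$. A subsequence converges locally uniformly to a feasible function for (1). Dominated convergence gives $\inf_n\rho^{(n)}\le\rho(\tau)$.

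Write the expected minimum as a minimum over random indices $i\le n$ coupled with $x$. The arrays $(\mathbb E[1_{i=j}(x-o_j)])_{j\le n}$ form a bounded convex set. The bilinear minimax theorem therefore gives
$$\rho^{(n)}=\inf\mathbb E\big|\mathbb E[x\mid i]-o_i\big|.$$
Take $Z=\tau\mathbb E[G\mid i]$ and $\Delta=o_i$. Conditional Jensen shows that $Z$ is $\tau$-subgaussian. ∎

**Lemma A.2.** *Suppose $\theta+Z=\Delta+r$, where $Z$ is $\tau$-subgaussian, and let $s^2=\sigma^2-4\kappa^2\tau^2>0$. There are $x_\pm$, respectively $\eta$-close to $\mathcal N(\pm\theta,\sigma^2I)$, with*
$$\Pr(x_+-x_-=2\Delta)\ge2\Phi(-\mathbb E|r|/s).$$

*Proof.* By Theorem 4.1, choose $X$ so that $X$ and $X+2Z$ are $\eta$-close to $\mathcal N(0,4\kappa^2\tau^2I)$. Given all these variables, maximally couple $g_+,g_-\sim\mathcal N(0,s^2I)$ so that $g_+-g_-=-2r$ with probability $2\Phi(-|r|/s)$. Each of $g_+,g_-$ is individually independent of $(X,Z)$. Set
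$$x_+=\theta+X+2Z+g_+,\qquad x_-=-\theta+X+g_-.$$
The claim follows from the convexity of $u\mapsto\Phi(-u)$ on $[0,\infty)$. ∎

*Proof of Theorem 3.1.* Let $h$ be feasible, with $b=\mathbb Eh(\theta+\sigma G)>0$. If $h(x)>0$ and $h(-x')>0$, concavity gives $(x-x')/2\notin\Omega$. Hence $C_\pm=\pm\{h>0\}$ are cores.

The median of a convex function of a Gaussian vector is at most its mean (Kwapień, 1994). Thus $\Pr(h(\theta+\sigma G)\ge b)\ge1/2$. The set $\{h>0\}$ contains the open $b$-neighborhood of $\{h\ge b\}$, so Gaussian isoperimetry gives
$$\Pr(h(\theta+\sigma G)>0)\ge\Phi(b/\sigma).\tag{2}$$
This proves the upper bound. When $\rho(\sigma)=0$, a constant classifier suffices.

If $x_+-x_-\in B-B$, the two points cannot both lie in their respective cores. Lemmas A.1 and A.2, with $\zeta\to0$, therefore give the lower bound. For the last assertion, take $\tau=\sigma/(3\kappa)$ and use $\tau\le\sqrt{\sigma^2-4\kappa^2\tau^2}$. ∎

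*Proof of Theorem 3.3.* Apply Lemma A.1 with $\tau=\sigma$, and average $n$ independent copies. The average $\bar Z$ is $\sigma/\sqrt n$-subgaussian. Moreover, $2\bar\Delta\in B_n-B_n$ and $\mathbb E|\bar r|\le\rho(\sigma)+\zeta$. Lemma A.2 yields
$$\mathcal R_{B_n}(\sigma)\ge\Phi\big(-\rho(\sigma)/(\sigma\sqrt{1-\eta})\big)-\eta.$$
Finally, for $u\ge0$,
$$\Phi(-u)-\Phi(-u/\sqrt{1-\eta})\le u\Phi'(u)\big((1-\eta)^{-1/2}-1\big)\le\eta.\qquad∎$$

*Proof of Corollary 3.4.* After whitening, $\Omega$ is a union of subspaces $V_J$. If $h$ is feasible, then $\sup_{v\in V_J}h(\cdot+v)$ is concave, 1-Lipschitz, invariant under $V_J$, and nonpositive at zero. A supergradient at zero gives $w_J\perp V_J$ with $|w_J|\le1$ and $h\le\langle w_J,\cdot\rangle$. Conversely, a minimum of such linear functions is feasible. Hence $\rho(1)=\rho_k$, and we apply Theorem 3.3 with $\eta=1/\log d$. ∎

*Proof of Proposition 3.5.* The statistic $\sum_i\sin(\pi x_i/a)$ is invariant under $B$. At $\sigma=1$, its terms are independent given $y$, lie in $[-1,1]$, and have mean $yd^{-1/4}$. Hoeffding's inequality gives the first bound.

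Suppose convex cores have risk below $1/4$ at some $\sigma\ge12/\sqrt{\log d}\ge5a/2$. The convex set $\{g:\theta+\sigma g\in C_+,\ -\theta-\sigma g\in C_-\}$ then has Gaussian measure above $1/2$. By Banaszczyk (1998), such a set contains a signed sum of any given vectors of norm at most $1/5$. It therefore contains $as/(2\sigma)$ for some $s\in\{\pm1\}^d$. The corresponding points of the cores differ by $2\theta+as\in B-B$, a contradiction. ∎

*Proof of Corollary 3.6.* Take $\theta=0$, $\sigma=1$, $\eta=1/10$ and $\tau=1/(3\kappa)$. Let $\Omega$ be the complement of $(A+A)/2$, which we may assume is nonempty.

If $\rho(\tau)=0$, the two lemmas give $(x_+-x_-)/2\in\Omega$ with probability arbitrarily close to one. But $x_+\in A$ and $-x_-\in A$ hold together with probability at least $1/3-2\eta>0$. Hence $\rho(\tau)>0$. By (2), a convex subset of $(A+A)/2$ has $\mathcal N(0,\tau^2I)$-measure above $1/2$. Rescale it by $1/\tau$. ∎

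## B Omitted Proofs from Section 4

Throughout this appendix, $d$ exceeds an absolute constant, and all implied constants are absolute.

### B.1 Tensor Estimates

A partition $(I,J)$ of the slots of $T$ into two nonempty groups defines a matrix $T_{I,J}$, called a flattening. Let $\|T\|$ be the largest operator norm of a flattening. Let $\|T\|_\circ$ be the least $c$ such that every flattening satisfies both
$$|T_{I,J}y|\le c|y|\qquad\text{and}\qquad|T_{I,J}y|_S\le c|y|_S.$$
Symmetrization increases none of $\|\cdot\|$, $\|\cdot\|_\circ$, $\|\cdot\|_*$. We write $T\cdot x$ for the contraction of $T$ with all slots of $x$. A gradient adds one slot.

**Lemma B.1.** *Suppose $\varepsilon^2I\preceq S\preceq2I$. Let $T,T'$ have order at least two, and let $T\diamond T'$ be their contraction along one slot. Then*
$$\|T\diamond T'\|\le\|T\|\|T'\|,\qquad\|T\diamond T'\|_*\le\|T\|_*\|T'\|_\circ.$$
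*If $T$ has order at most $N$, then $\|L^{-1}T\|_\circ\le N\|T\|_*$.*

*Proof.* Since $L$ is a sum over slots, applying a flattening of $T'$ to some slots of a tensor multiplies its $|\cdot|_S$ norm by at most $\|T'\|_\circ$.

Let $P,Q$ be the uncontracted slots of $T,T'$, and test against $x\otimes y$ on a partition $(I,J)$. After exchanging $I$ and $J$ if necessary, $I\cap P$ and $J\cap Q$ are nonempty. Apply $T'$ to the slots $J\cap Q$ of $y$, and call the result $y'$. The pairing equals $\sum_b\langle T,x_b\otimes y'_b\rangle$, where $b$ runs over multi-indices in $I\cap Q$. Cauchy–Schwarz proves the second inequality. The same argument with Euclidean norms proves the first.

For the last inequality, write $T_{I,J}=L_I^{1/2}ML_J^{1/2}$ with $\|M\|\le\|T\|_*$. Then
$$(L^{-1}T)_{I,J}=\int_0^\infty L_I^{1/2}e^{-sL_I}Me^{-sL_J}L_J^{1/2}\,ds.$$
Both this matrix and $L_I^{1/2}(L^{-1}T)_{I,J}L_J^{-1/2}$ have norm at most
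$$\|M\|\int_0^\infty\sup_{\varepsilon^2\le x\le2N}xe^{-sx}\,ds\le\|M\|\big(2+\log(2N/\varepsilon^2)\big)\le N\|M\|.\qquad∎$$

**Lemma B.2.** *Let $U$ have Poincaré constant at most one. Let $F(U)$ be a tensor-valued polynomial whose tensor order is between $2$ and $N+1$, with slots of dimension at most $d^2$. For $q\ge N^2$,*
$$\big\|\,\|F-\mathbb EF\|\,\big\|_q\le O(q)\,\big\|\,\|\nabla F\|\,\big\|_q.$$

*Proof.* Let $D$ be the symmetric dilation of one flattening of $F(U)-F(U')$, where $U'$ is an independent copy. Put $\psi(x)=\operatorname{sgn}(x)|x|^{q/2}$, so that $\mathbb E\psi(D)=0$. The squared divided difference of $\psi$ at $x,y$ is at most $(\psi'(x)^2+\psi'(y)^2)/2$. Applying the Poincaré inequality to the entries of $\psi(D)$ gives
$$\mathbb E\operatorname{tr}(D^2)^{q/2}\le\frac{q^2}4\,\mathbb E\operatorname{tr}\Big((D^2)^{q/2-1}\sum_i(\partial_iD)^2\Big).$$
The sum has operator norm at most $\|\nabla F(U)\|^2+\|\nabla F(U')\|^2$. Now use Hölder's and Jensen's inequalities. The matrix dimension and the number of flattenings are $e^{O(N\ell)}$, so their $q$-th roots are bounded. ∎

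Define the symmetric Appell tensors of $\nu$ by
$$e^{\langle\xi,z\rangle-K(\xi)}=\sum_{j\ge0}\langle A_j(z),\xi^{\otimes j}\rangle.$$
We say that $(W_j)$ holds if
$$\operatorname{Var}\langle T,A_j(Z)\rangle\le\lambda_j^2|T|_S^2\quad\text{for all }T,$$
where $\lambda_2=N$ and $\lambda_j=\Lambda^{j-1}$ otherwise. Property $(W_1)$ always holds.

**Lemma B.3.** *Suppose $c_P(\nu)\le1$. Then $\Sigma\preceq I$, and the following hold for $2\le j\le N$.*

1. *$\operatorname{Var}\langle T,A_i\rangle\le|T|^2$ for every $i\ge1$.*
2. *$\|k_j\|\le1$ and $|k_j|^2\le\operatorname{tr}\Sigma$.*
3. *If $(W_i)$ holds for all $i<j$, then $\|k_j\|_*\le\Lambda^{j-2}$ and $\langle k_j,L^{-1}k_j\rangle\le\Lambda^{2(j-2)}\operatorname{tr}\Sigma$.*
4. *For symmetric $T$ of order $j$ and $c\le j-2$, we have $\big\|\,\|T\cdot A_c(Z)\|\,\big\|_{N^2}\le O(N^2)^c\|T\|$.*

*Proof.* Let $\bar A_i$ be the Appell tensors of $Y$. They satisfy $\mathbb E[\bar A_i(Y)\mid Z]=A_i(Z)$ and are centered for $i\ge1$. For symmetric $T$, we have $\nabla(T\cdot\bar A_i)=T\cdot\bar A_{i-1}$. Iterating the Poincaré inequality proves item 1, which includes $\Sigma\preceq I$. Iterating Lemma B.2 proves item 4.

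Put $M_{ab}=\mathbb E[A_a\otimes A_b]$. Then
$$K(\xi+\zeta)-K(\xi)-K(\zeta)=\log\Big(1+\sum_{a,b\ge1}\langle M_{ab},\xi^{\otimes a}\otimes\zeta^{\otimes b}\rangle\Big).$$
Compare terms of bidegree $(a,b)$, where $a+b=j$. This expresses $\binom jak_j$ as a sum of products $M_{a_1b_1}\otimes\dots\otimes M_{a_nb_n}$, symmetrized on each side, with coefficients of modulus at most one. The number of products is
$$\sum_n\binom{a-1}{n-1}\binom{b-1}{n-1}\le\binom ja.$$
Each $M_{a_ib_i}$ is a contraction by item 1, so $\|k_j\|\le1$. Using $(W_{a_1})$ and $(W_{b_1})$ for the first factor gives $\|k_j\|_*\le\Lambda^{j-2}$.

Finally, $jk_j=\mathbb E[(Z-\mu)\otimes A_{j-1}]$. Writing $T_i$ for the slices of $T$, we get
$$\langle T,k_j\rangle^2\le\operatorname{tr}\Sigma\cdot\sum_i\operatorname{Var}\langle T_i,A_{j-1}\rangle.$$
Item 1 and $(W_{j-1})$ give the two remaining bounds. ∎

### B.2 Proof of Proposition 4.2

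All measures here live on a fixed finite set in the ball of radius $d$. The *cost* of a decomposition $\nu=\mathbb E\nu_e$ is $I(Z;e)$. Costs add in expectation under refinement.

Call a quantity *moderate* if it is at most $e^{O(N\ell)}$, and *negligible* if it is at most $e^{-\Omega(N^2)}$. The moment-cumulant formula shows that $|k_j|$ and $|A_j(z)|$ are moderate for $j\le N$ and $|z|\le d$.

**Lemma B.4.** *Every $\nu$ has a finite decomposition with $c_P(\nu_e)\le1/2$ and $I(Z;e)\le2I(Y;e)$.*

*Proof.* Maximize $2I(Y;e)-I(Z;e)$ over decompositions. This is a concave envelope problem for a continuous function on a simplex, so a finite maximizer exists. Its value is nonnegative.

Splitting a component into $(1\pm\delta f)\nu_e$, with $f$ centered, cannot improve the value. The second-order terms give $\operatorname{Var}\mathbb E[f\mid Y]\le\frac12\operatorname{Var}f$ under that component. Taking adjoints gives $\operatorname{Var}\mathbb E[g(Y)\mid Z]\le\frac12\operatorname{Var}g(Y)$. The Gaussian Poincaré inequality, conditional on $Z$, now yields
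$$\operatorname{Var}g(Y)\le\tfrac14\mathbb E|\nabla g(Y)|^2+\tfrac12\operatorname{Var}g(Y).\qquad∎$$

Cumulants are not linear in the measure. The next lemma controls their average change under an arbitrary decomposition.

**Lemma B.5.** *Suppose $c_P(\nu)\le1$ and $\nu=\mathbb E\nu_e$. Put $D_a=k_a(\nu_e)-k_a(\nu)$. For symmetric $T$ of order $2\le j\le N$,*
$$|\mathbb E\langle T,D_j\rangle|\le\|T\|\Big(\sum_{\substack{a,b\ge1\\a+b\le j}}\Lambda^{j-a-b}\,\mathbb E|D_a||D_b|+e^{-\Omega(N^2)}\Big).$$

*Proof.* The coefficients of $e^{K_{\nu_e}-K_\nu}$ are $F_c=\mathbb E[A_c(Z)\mid e]$. They satisfy $F_0=1$ and $cF_c=\sum_{b=1}^cbD_bF_{c-b}$, with symmetrized products. Use this identity twice, together with $\mathbb EF_j=0$, to obtain
$$\mathbb ED_j=-\sum_{\substack{a,b\ge1\\a+b\le j}}\frac{ab}{j(j-a)}\,\mathbb E[D_aD_bF_{j-a-b}].$$
The coefficients are at most one. For $c=j-a-b$, the pairing of $D_aD_bF_c$ with $T$ is at most $|D_a||D_b|\,\|T\cdot F_c\|$. By Lemma B.3(4), conditional Jensen and Markov's inequality,
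$$\mathbb E\big[\|T\cdot F_c\|\,1_{\{\|T\cdot F_c\|>\Lambda^c\|T\|\}}\big]\le\Lambda^c2^{-N^2}\|T\|.$$
Since $|D_a||D_b|$ is moderate, this event contributes a negligible multiple of $\|T\|$. ∎

**The potential.** For $3\le j\le N$, define
$$Q_\nu(T)=2\langle T,k_j\rangle-|T|_S^2,\qquad\Gamma_j(\nu)=\max\{Q_\nu(T):T\text{ symmetric},\ \|T\|\le2N\Lambda^{j-2}\}.$$
Let $\Psi=\Psi_0+4\Psi_1+\Psi_2$, where
$$\Psi_0=-2I(Z;Y),\qquad\Psi_1=\sum_{j=1}^N\frac{|k_j|^2}{\Lambda^{2(j-1)}}+\sum_{j=3}^N\frac{\Gamma_j}{\Lambda^{2(j-1)}},$$
$$\Psi_2=-\frac1N\int_{\varepsilon^2}^8\operatorname{tr}\big(\Sigma(\Sigma+sI)^{-1}\big)\,ds.$$
We have $\Psi_0\in[-4\operatorname{tr}\Sigma,0]$, $\Psi_1\ge0$ and $\Psi_2\in[-\operatorname{tr}\Sigma,0]$.

Under any decomposition, $\Psi_0$ increases in expectation by $2I(Y;e)$. The expectation of $\Psi_2$ does not decrease, because $\mathbb E\Sigma_e\preceq\Sigma$ and $\operatorname{tr}(\Sigma+sI)^{-1}$ is convex and decreasing in $\Sigma$. We claim that, if $c_P(\nu)\le1$, then
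$$\mathbb E\Psi_1(\nu_e)\ge\Psi_1(\nu)-e^{-\Omega(N^2)}.\tag{3}$$
Moreover, (3) remains true if each $\Gamma_j(\nu_e)$ is replaced by $Q_{\nu_e}(T_j)$, where $T_j$ is the maximizer for $\nu$.

To prove this, put $T_2=0$ and $x_a=\Lambda^{1-a}(\mathbb E|D_a|^2)^{1/2}$. Since $\mathbb ED_1=0$ and $\mathbb E|T_j|_{S_e}^2\le|T_j|_S^2$, the expected change is at least
$$\sum_{a=1}^Nx_a^2+2\sum_{j=2}^N\Lambda^{-2(j-1)}\mathbb E\langle k_j+T_j,D_j\rangle.$$
Here $\|k_j+T_j\|\le3N\Lambda^{j-2}$. By Lemma B.5, the second term has modulus at most $6N^3\Lambda^{-2}\sum_ax_a^2$, plus a negligible error. This proves the claim.

**An improving split.** Suppose $c_P(\nu)\le1/2$, and let $j\le N$ be the least index for which $(W_j)$ fails. Choose a symmetric witness $T$ with $|T|_S=1$, and normalize $\langle T,A_j\rangle$ to a function $f$ of variance one. Put $a_i=\mathbb E[fA_i]$. Then $|a_i|\le1$ and $\langle T,a_j\rangle>\lambda_j$.

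Split $\nu$ equally into
$$\nu_\pm=(1\pm\delta f)\nu,\qquad\delta=e^{-N^{3/2}}.$$
The function $f$ is moderate, and $\delta$ times any moderate quantity is $o(1)$. The densities of the corresponding laws of $Y$ therefore change by a factor $1+o(1)$, so $c_P(\nu_\pm)\le1$. The cost is at most $\delta^2$. Also,
$$K_{\nu_\pm}(\xi)=K_\nu(\xi)+\log\Big(1\pm\delta\sum_{i\ge1}\langle a_i,\xi^{\otimes i}\rangle\Big).$$
Consequently,
$$k_j(\nu_\pm)=k_j\pm\delta a_j+O(2^N\delta^2),\qquad\Sigma_\pm=\Sigma\pm\delta\dot\Sigma-\delta^2a_1a_1^\top,$$
where $\dot\Sigma=2a_2$. We show that $\Psi$ increases on average by at least $(2-o(1))\delta^2$.

*Case 1: $j=2$.* Cauchy–Schwarz gives $\langle\dot\Sigma,L^{-1}\dot\Sigma\rangle\ge4N^2$. Work in an eigenbasis of $\Sigma$, with eigenvalues $\beta_a\le1$. Dropping the term $-\delta^2a_1a_1^\top$ can only decrease $\Psi_2(\nu_\pm)$. In the resolvent expansion, odd terms cancel and even terms are nonnegative. The average increase of $\Psi_2$ is therefore at least
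$$\frac{\delta^2}N\sum_{a,b}\dot\Sigma_{ab}^2\int_{\varepsilon^2}^8\frac{s\,ds}{(\beta_a+s)^2(\beta_b+s)}\ge\frac{\delta^2}{27N}\langle\dot\Sigma,L^{-1}\dot\Sigma\rangle\ge2\delta^2.$$
For the first inequality, restrict the integral to $[w,2w]$, where $w=\beta_a+\beta_b+2\varepsilon^2$. By (3), the other terms lose only a negligible amount.

*Case 2: $j\ge3$.* Let $g=L^{-1}k_j$. Lemmas B.1 and B.3 give $\|g\|_\circ\le N\Lambda^{j-2}$, so $g$ is the maximizer defining $\Gamma_j(\nu)$. The tensors $g\pm\delta\lambda_jT$ are feasible as well. The average of $Q_{\nu_\pm}(g\pm\delta\lambda_jT)-Q_{\nu_\pm}(g)$ equals
$$\delta^2\big(2\lambda_j\langle T,a_j\rangle-\lambda_j^2-2\lambda_j\,j\langle\dot\Sigma,M\rangle\big)+o(\delta^2),$$
where the matrix $M$ is the contraction of $T$ and $g$ over $j-1$ slots.

By the first observation in the proof of Lemma B.1, $|M|_S\le\|g\|_\circ$. Property $(W_2)$ then gives
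$$j|\langle\dot\Sigma,M\rangle|\le2N^3\Lambda^{j-2}\le\lambda_j/4.$$
The average improvement is thus at least $\delta^2\lambda_j^2/2-o(\delta^2)$. Combining this with the stronger form of (3), we see that $4\Psi_1$ increases by at least $(2-o(1))\delta^2$.

**Putting together.** Let $m=\mathbb E|Z|^2$. First apply Lemma B.4, at cost at most $2I(Z;Y)\le4m$. Whenever a component violates some $(W_j)$ with $j\le N$, perform the improving split and apply Lemma B.4 to both halves.

The increase of $\Psi_0$ pays for the latter decompositions. By (3), the other terms lose only a negligible amount during them. Each round therefore increases $\Psi$, in conditional expectation, by at least its cost plus $\delta^2/2$. Since $\Psi$ is bounded on the simplex, the process terminates almost surely.

The terminal components are regular by Lemma B.3. The same lemma bounds their potential by $4(|\mu|^2+\operatorname{tr}\Sigma)$. The expected potential thus starts at no less than $-5m$ and ends at no more than $4m$. The total cost is at most $4m+9m$.

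Stop after sufficiently many rounds that the unfinished mass is at most $d^{-3}$. The resulting label is finite-valued, and stopping does not increase its cost. ∎

### B.3 Proof of Proposition 4.3

We first show that matching moments suffices for a function of a Poincaré vector. Let $r_0=\lceil10\log_2d\rceil$, and define symmetric tensors $H_r^s$ by
$$e^{\langle\xi,x\rangle-s|\xi|^2/2}=\sum_r\langle H^s_r(x),\xi^{\otimes r}\rangle.$$

**Lemma B.6.** *Let $U$ have Poincaré constant at most one, and let $W\in\mathbb R^d$ be a polynomial in $U$. Suppose $0<s\le2N$ and*
$$\big\|\,|W|\,\big\|_N\le d^2,\qquad\big\|\,\|\nabla W\|\,\big\|_N\le2\sqrt N,\qquad|\mathbb EH_r^s(W)|\le e^{-N/2}\quad(1\le r\le r_0).$$
*For $\beta\ge N$ and independent $G$, the vector $W+\beta G$ is $d^{-3}$-close to $\mathcal N(0,(s+\beta^2)I)$.*

*Proof.* For every square-integrable tensor $h(U)$, the Poincaré inequality and the Riesz representation theorem give a tensor $\chi(U)$ with
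$$\mathbb E\langle h-\mathbb Eh,F\rangle=\mathbb E\langle\chi,\nabla F\rangle,\qquad\|\chi\|_2\le\|h\|_2,$$
for all smooth $F$ with $F,\nabla F\in L^2$.

Start with $h_1=W$. Given $h_r$ and its tensor $\chi$, split $\chi(\nabla W)^\top=h_{r+1}+e_{r+1}$, where $e_{r+1}$ is the part on $\{\|\nabla W\|>4\sqrt N\}$. At the first step only, also subtract $sI$ from $h_2$. Hölder's and Markov's inequalities give, for $r\le r_0+1$,
$$\|h_r\|_2\le d^3(4\sqrt N)^r,\qquad\|e_r\|_{3/2}\le e^{-\Omega(N)}.$$
Let $c_r$ be the symmetrization of $\mathbb Eh_r$. With all derivatives evaluated at $W$, the chain rule gives
$$\mathbb E[\langle W,\nabla\varphi\rangle-s\Delta\varphi]=\sum_{r=1}^{r_0}\langle c_r,\mathbb E\nabla^r\varphi\rangle+\mathbb E\langle h_{r_0+1},\nabla^{r_0+1}\varphi\rangle+\sum_{r=2}^{r_0+1}\mathbb E\langle e_r,\nabla^r\varphi\rangle.\tag{4}$$

Take $\varphi=\langle T,H_r^s\rangle$, where $r\le r_0$ and $T$ is symmetric with $|T|=1$. The left side is $r\mathbb E\varphi$. For $i\le r$, we have $\nabla^i\varphi=T\cdot H_{r-i}^s$, whose $L^3$ norm is $d^{O(r_0)}=e^{o(N)}$. Every term of (4) other than $\langle c_r,T\rangle$ is therefore $e^{-\Omega(N)}$. It follows that $|c_r|\le e^{-\Omega(N)}$.

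Now let $0\le f\le1$, and for $0<a\le1$ put
$$\varphi_a(x)=\mathbb Ef\big(ax+\sqrt{s(1-a^2)+\beta^2}\,G\big).$$
The derivative of $\mathbb E\varphi_a(W)$ in $a$ is $1/a$ times the left side of (4). Bessel's inequality for Hermite polynomials gives $|\nabla^r\varphi_a|\le a^r\sqrt{r!}\,\beta^{-r}$. The derivative therefore has modulus at most $d^32^{-r_0}+e^{-\Omega(N)}\le d^{-3}$. Integrate over $a$. ∎

We now translate $Z$ so that $\mu=0$, and put $\bar K(\xi)=K(\xi)+\varepsilon^2|\xi|^2/2$.

**Step 1: solving the cumulant equation.** We construct a polynomial map $u=\sum_{n=1}^{N-1}u_n$, with $u_n$ homogeneous of degree $n$ and viewed as a tensor of order $n+1$, such that
$$\bar K(u(\xi)+\xi)=\bar K(u(\xi))\ \text{ through degree }N,\qquad\sum_n\|u_n\|x_0^n\le2x_0,\quad x_0=N^{-7}.\tag{5}$$
The construction is a formal normal form argument, as in the Morse lemma.

Set $u=v-\xi/2$, where $v=\sum_{j=3}^N\nabla\langle g_j,\xi^{\otimes j}\rangle$ and the $g_j$ are symmetric. The quadratic part of $\bar K$ contributes
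$$\langle S\xi,v\rangle=\sum_j\langle Lg_j,\xi^{\otimes j}\rangle$$
to the difference in (5). Let $\Delta_j$ be the symmetric coefficient of degree $j$ in
$$\sum_{r=3}^N\langle k_r,(v+\xi/2)^{\otimes r}-(v-\xi/2)^{\otimes r}\rangle.$$
It depends only on $g_3,\dots,g_{j-1}$, so we may define $g_j=-L^{-1}\Delta_j$.

Put $b_j=x_0+\sum_{i=3}^ji\|g_i\|_\circ x_0^{i-1}$, so that $b_2=x_0$. Regularity and Lemma B.1 imply
$$b_j\le x_0+\frac{2N^2}{x_0}\sum_{r\ge3}\Lambda^{r-2}b_{j-1}^r.$$
If $b_{j-1}\le2x_0$, the right side is at most $x_0+32N^2\Lambda x_0^2\le2x_0$. This proves (5).

**Step 2: constructing the random vector.** Recall that $Y=Z+G/2$. Take further independent standard Gaussian vectors $G',G_0,\omega_0,\dots,\omega_{N-1}$. The vector
$$U=(Y,G',G_0,\omega_0,\dots,\omega_{N-1})$$
has Poincaré constant at most one. Set $V_\pm=Y+\varepsilon G_0\pm G'/2$. Since $G+G'$ and $G-G'$ are independent,
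$$\log\mathbb Ee^{\langle a,V_-\rangle+\langle b,V_+\rangle}=\bar K(a+b)+|a|^2/4+|b|^2/4.\tag{6}$$

Introduce a parameter $t$, and discard all powers above $t^N$ in the following construction. Begin with
$$p^{(0)}(\xi)=\langle u(t\xi),V_-\rangle-\bar K(u(t\xi))-|u(t\xi)|^2/4.$$
Given $p^{(k)}=\sum_{n,r\ge1}t^n\langle p_{n,r},\xi^{\otimes r}\rangle$, with symmetric coefficients, define
$$b^{(k)}=\sum_nt^np_{n,1},\qquad w=\sum_{n}\sum_{r\ge2}t^np_{n,r}\cdot\xi^{\otimes(r-1)},\qquad p^{(k+1)}=\langle w,\omega_k\rangle-|w|^2/2.$$
Gaussian integration gives the formal identity
$$\mathbb E_{\omega_k}\exp\big(\langle\xi,b^{(k)}+\omega_k\rangle+p^{(k+1)}\big)\equiv\exp\big(|\xi|^2/2+p^{(k)}\big)\pmod{t^{N+1}}.$$
Every term of $p^{(k)}$ has $n-r\ge k$, so $p^{(N)}=0$. Define
$$W_1=\sum_{k=0}^{N-1}(b^{(k)}+\omega_k),\quad s_1=N,\qquad W_2=W_1+tV_+,\quad s_2=N+t^2/2.$$
Iterating the identity, and then using (5) and (6), gives
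$$\mathbb EH_r^{s_i}(W_i)\equiv0\pmod{t^{N+1}}\qquad(i=1,2,\ r\ge1).\tag{7}$$

**Step 3: bounding the construction.** Let $t_0=N^{-11}$, so that $t_0\Lambda=x_0$. With gradients taken in $U$, put
$$[p_{n,r}]=\Big\|\,1_{\{r\ge2\}}\|p_{n,r}\|+\|\nabla p_{n,r}\|\,\Big\|_{N^3/n},\qquad\alpha_k=\sum_{n,r}[p^{(k)}_{n,r}]\,t_0^n\Lambda^r.$$
All the exponents lie in $[N^2,N^3]$. Lemmas B.1–B.3 and (5) give
$$\alpha_0\le O(N^3)x_0+2\sum_{r\ge2}(2x_0)^r\le1.$$

Contraction with the fresh vector $\omega_k$ multiplies $[\,\cdot\,]$ by at most $O(N^3)$. To see this, apply Lemma B.2 conditionally to the contractions of $p_{n,r}$ and $\nabla p_{n,r}$; the new derivative in $\omega_k$ is $p_{n,r}$ itself. For the products in $|w|^2$, Lemma B.1, the product rule and Hölder's inequality give $[p\diamond p']\le[p][p']$. Hence
$$\alpha_{k+1}\le O(N^3/\Lambda)\alpha_k+\alpha_k^2/\Lambda^2\le\alpha_k/2.$$

For real $|t|\le t_0$, it follows that $\big\|\,\|\nabla W_i\|\,\big\|_N\le2\sqrt N$. Moreover,
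$$b^{(0)}=-tV_-/2,\qquad b^{(k+1)}=\sum_nt^np^{(k)}_{n,2}\,\omega_k.$$
Thus $\big\|\,|W_i|\,\big\|_N\le d^2$ for all complex $|t|\le t_0$. For $r\le r_0$, the polynomial in $t$ appearing in (7) is consequently bounded by $d^{O(r_0)}$ on this disc. At $t=t_0/2$, the Schwarz lemma gives
$$|\mathbb EH_r^{s_i}(W_i)|\le2^{-N}d^{O(r_0)}\le e^{-N/2}.$$
Lemma B.6 therefore applies to both $W_1$ and $W_2$.

**Putting together.** Fix $t=t_0/2$, take an independent $G''$, and set
$$X'=W_1+t(G+G')/2+NG''.$$
The vector $W_1$ depends only on $V_-$ and the $\omega_k$, so it is independent of $G+G'$. Also,
$$X'+tZ=W_2+NG''-t\varepsilon G_0.$$
Conditioning on everything except $G''$ shows that the last term changes the law by at most $t\varepsilon\sqrt d/N\le d^{-3}$ in total variation. By Lemma B.6, both $X'$ and $X'+tZ$ are $2d^{-3}$-close to $\mathcal N(0,(N+t^2/2+N^2)I)$. Take $X=X'/t$. ∎

### B.4 Proof of Theorem 4.1

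Rescale $Z$ to be $1/8$-subgaussian. We first reduce to finite support. Partition the ball of radius $d$ into finitely many cells of diameter at most $d^{-3}$. Label $Z$ by its cell, except that we use a special label if $|Z|>d$ or if an independent event of probability $d^{-3}$ occurs. Let $Z_0$ be the conditional mean given this label.

Since $Z$ is centered and $\Pr(|Z|>d)\le2de^{-d/2}$, the conditional mean on the special label has norm at most one. Hence $Z_0$ is finitely supported and $1/8$-subgaussian, with
$$|Z_0|\le d,\qquad\mathbb E\min(1,|Z-Z_0|)=O(d^{-3}).$$

Given $Z_k$, draw a label $e_k$ as in Proposition 4.2, conditionally independently of the earlier variables. Put $Z_{k+1}=\mathbb E[Z_k\mid e_k]$. Finite support, boundedness and the subgaussian bound are preserved. The entropy variational inequality, applied to linear functions, gives
$$\mathbb E|Z_{k+1}|^2\le\frac2{64}I(Z_k;e_k)\le\frac12\mathbb E|Z_k|^2.$$
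For $J=\lceil8\log_2d\rceil$, it follows that $\mathbb E|Z_J|\le d^{-3}$.

For each $k<J$, draw $X_k$ given $(Z_k,e_k)$ using Proposition 4.3, with fresh randomness. On a non-regular component, set $X_k=0$. The variables $Z_0,e_0,Z_1,e_1,\dots$ form a Markov chain. Thus $(Z_k,X_k)$ is conditionally independent of all later variables given $e_k$.

On a regular component, both $X_k$ and $X_k+Z_k-Z_{k+1}$ are conditionally $2d^{-3}$-close to $\mathcal N(0,s_*I)$. We can therefore replace the summands by independent Gaussians in the order $k=0,\dots,J-1$. This shows that both
$$\sum_{k<J}X_k\qquad\text{and}\qquad\sum_{k<J}X_k+Z_0-Z_J$$
are $3Jd^{-3}$-close to $\mathcal N(0,Js_*I)$.

Add one more independent standard Gaussian vector to both sums. The remaining shift $Z-Z_0+Z_J$ then changes the second law by $O(d^{-3})$ in total variation. The total error is at most $1/d$.

After undoing the rescaling, the common variance is
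$$64(Js_*+1)=O(\ell N^{24})=O(\ell^{73})\le\kappa^2.$$
Adding common independent Gaussian noise raises it to $\kappa^2$. ∎
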